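\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{Aone}{(A.1)}
\newtheorem*{Atwo}{(A.2)}
\newtheorem*{Athree}{(A.3)}
\newtheorem*{Afour}{(A.4)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\mathbb H}
\newcommand{\ball}{\mathbb B}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\Fa}{\mathcal F}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\B}{\mathbf B}
\newcommand{\Ub}{\mathbf U}
\newcommand{\T}{\mathbf T}
\newcommand{\A}{\mathbf A}
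\newcommand{\M}{\mathbf M}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Ob}{\mathbf O}
\newcommand{\I}{\mathbf I}
\newcommand{\Th}{{\bm\Theta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\area}{area}

\title{\bf A Characterization of the Objective Functions of the\\ Ensemble Conditional Variance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{ensemble conditional variance estimator} (\texttt{ECVE}) of Fertl and Bura rests on two properties of its population objective function: it is continuous, and the central subspace is its only minimizer. We show that exactly one property can be added. For predictors with a density and compact convex support, and a continuously differentiable, nondegenerate regression, the objective function has a second order expansion at its minimizer whose quadratic term is strictly separable, in the sense of quantum information theory. Up to shift and scale, every function with these three properties occurs. Examples exist next to every such model whose predictor density is twice continuously differentiable. Moving the predictors by an arbitrarily small distance, with the link and the error fixed, multiplies the excess objective function by any prescribed continuous function with values in $(0,1)$. This holds exactly if the new density may be rough, and to any relative accuracy if it must remain twice continuously differentiable. In the second case, balls of radius $t$ can be given mass $O(t^k)$ uniformly, where $k$ is the structural dimension. A uniform bound with any larger exponent excludes the phenomenon.
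\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a real response $Y$ depends on a $p$-variate predictor $\X$ through
\begin{equation}\label{model}
Y=g_{cs}(\B^T\X,\epsilon),
\end{equation}
where the error $\epsilon$ is independent of $\X$ and $\B$ has $k$ orthonormal columns, $1\le k<p$. Sufficient dimension reduction seeks the smallest column space $\spn\{\B\}$ for which such a representation exists, the central subspace \cite{Cook}. We call the distribution $\mu$ of $\X$ the \textit{design}.

Let $\Fa=\{f_t:t\in\Omega_T\}$ be an ensemble of real transformations of the response \cite{YinLi}, and let $F_T$ be a probability measure on its index set. The \textit{ensemble conditional variance estimator} (\texttt{ECVE}) of Fertl and Bura \cite{ECVE} minimizes a kernel estimate of
\begin{equation}\label{objective}
L_\Fa(\Ub)=\int_{\Omega_T}\E\,\Var\bigl(f_t(Y)\mid \Ub^T\X\bigr)\,dF_T(t)
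\end{equation}
over the $k$-dimensional subspaces $\spn\{\Ub\}$. In \cite{ECVE} the argument is a basis of the orthogonal complement of $\spn\{\Ub\}$, which is only a change of notation. With the identity as the only transformation, \eqref{objective} is the population criterion of the conditional variance estimator \cite{CVE} and of \texttt{MAVE} \cite{Xia}.

Two properties of \eqref{objective} are established in \cite[Thms. 4 and 6]{ECVE}. It is continuous, and it is minimized at the central subspace and nowhere else. Together with uniform convergence of the kernel estimate, they give consistency of the global minimizer. The estimator is computed, however, by descent from random starting points \cite{CVE}, and descent methods are also used for \texttt{MAVE} \cite{Pautrel}. One would therefore like to know more about $L_\Fa$. All its values derive from one joint distribution, so it is natural to expect relations between them.

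We show that there is exactly one further constraint, and that it is located at the minimizer. In the class of models described in Section~\ref{sec:prelim}, the quadratic term of $L_\Fa$ at the central subspace is \textit{strictly separable}. This is stronger than positive definiteness precisely when $2\le k\le p-2$. Conversely, every continuous function with a unique minimizer and such a quadratic term there is, up to shift and scale, the objective function of a model in the class (Theorem~\ref{thm:char}).

The converse comes from a stronger statement (Theorem~\ref{thm:perturb}). Take any model in the class with a twice continuously differentiable design density, for instance a linear regression, and keep its link, error and central subspace. By displacing $\X$ by at most $\delta$, one can multiply $L_\Fa-\min L_\Fa$ by any continuous function with values in $(0,1)$. The new density is in general not differentiable. If it has to satisfy the smoothness assumption of \cite{ECVE}, the prescribed function is attained to any relative accuracy, uniformly over all subspaces.

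The closest statistical precedent that we know is the theorem of Cover and Van Campenhout \cite{Cover}: the Bayes errors of the subsets of a set of features can occur in any order compatible with inclusion. That result concerns the finitely many coordinate subspaces, of all dimensions, and the model is built to fit the order. Here the dimension is fixed, but the values are prescribed on the whole Grassmann manifold, the regression is given, and the design is nearly given. For a related kernel criterion, Li and Ruan \cite{LiRuan} study the population landscape and construct examples with several local minimizers. We know of no earlier description of the functions that can arise in \eqref{objective}.

Our construction takes its main device, the iterated Venetian blind, from Falconer's theorem on sets with prescribed projections \cite{Falconer}, also called the digital sundial theorem. Its planar case is dual to a covering theorem of Davies \cite{Davies}, and nonlinear versions appear in \cite{CMT,CFMMT}. These theorems prescribe the projections of a set for almost every subspace. We need to control the projections of a probability measure, in total variation and at every subspace, and we prove what is needed from the beginning.

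Section~\ref{sec:prelim} fixes the notation and assumptions. The characterization is given in Section~\ref{sec:main} and the underlying construction in Section~\ref{sec:construction}. Section~\ref{sec:sharp} shows that the restrictions in Theorem~\ref{thm:perturb} are necessary, and Section~\ref{sec:estimation} draws consequences for estimation. Section~\ref{sec:discussion} is a discussion. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $Gr(p,d)$ for the manifold of $d$-dimensional subspaces of $\R^p$ and $\sigma$ for its invariant probability measure. A subspace is identified with any $p\times d$ matrix $\Ub$ whose columns are an orthonormal basis of it. Matrices carry the Frobenius norm. Lebesgue measure is $\lambda$, the ball with center $x$ and radius $t$ is $\ball(x,t)$, and $\|\cdot\|_1$ is the total variation norm. The image of a measure $\mu$ under $x\mapsto\Ub^Tx$ is $\Ub_\#\mu$. We write $W_\infty(\mu,\nu)\le\delta$ if there are $\X\sim\mu$ and $\X'\sim\nu$ with $\|\X-\X'\|\le\delta$ almost surely. The letter $C$ denotes a constant that may change from line to line.

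Put $q=p-k$, complete $\B$ to an orthogonal matrix $(\B,\B_\perp)$, and use the coordinates $z=\B^Tx$, $w=\B_\perp^Tx$. The corresponding random vectors are $\Z$ and $\W$. For $\Th\in\R^{k\times q}$ let $\Ub_\Th$ be the column space of $\B+\B_\perp\Th^T$. This is a chart of $Gr(p,k)$ centered at $\B$, and conditioning on $\Ub_\Th^T\X$ amounts to conditioning on $\Z+\Th\W$.

Ensembles are jointly measurable in the index and the argument. The regression functions of all transformed responses form one map
\[
G(z)=\bigl(\E f_t(g_{cs}(z,\epsilon))\bigr)_{t\in\Omega_T}\in L^2(F_T).
\]
We use the following conditions.

\begin{Aone}
The design is absolutely continuous, and its support $\Xc$ is compact and convex.
\end{Aone}
\begin{Atwo}
The design has a density that is twice continuously differentiable on $\R^p$.
\end{Atwo}
\begin{Athree}
The function $z\mapsto\int\E f_t(g_{cs}(z,\epsilon))^2\,dF_T(t)$ is bounded on $\B^T\Xc$. On this set $G$ agrees with a continuously differentiable map $\R^k\to L^2(F_T)$, again denoted by $G$.
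\end{Athree}
\begin{Afour}
There is no $a\ne0$ in $\R^k$ such that $DG(z)a=0$ for all $z\in\B^T\Xc$.
\end{Afour}

\begin{definition}
Model \eqref{model} is \textbf{admissible} if (A.1), (A.3) and (A.4) hold. It is \textbf{smooth} if (A.2) holds as well.
\end{definition}

Conditions (A.1) and (A.2) are the requirements on the design in assumptions (E.1) and (E.2) of \cite{ECVE}. Condition (A.3) replaces their (E.4). It asks for one derivative instead of two, but in $L^2(F_T)$ rather than for each $t$ separately. It holds for a uniformly bounded ensemble whose regression functions have first and second derivatives that are locally bounded, uniformly in $t$. Condition (A.4) says that the ensemble detects every direction of $\spn\{\B\}$, and takes the place of (E.3) for an ensemble that characterizes the central subspace. Note that (A.3) and (A.4) involve the design only through $\Xc$.

Let $\Hb$ be the closed linear span of the range of $G$, a separable Hilbert space. For a continuous $\psi:\R^p\to\Hb$ and $\Ub\in Gr(p,d)$, put
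\[
R_\mu(\Ub,\psi)=\inf_{a}\int\|\psi(x)-a(\Ub^Tx)\|^2\,d\mu(x),
\]
where $a:\R^d\to\Hb$ is measurable. By the law of total variance, the \textit{excess objective function} is
\begin{equation}\label{excess}
\Delta_\mu(\Ub):=L_\Fa(\Ub)-L_\Fa(\B)=R_\mu\bigl(\Ub,G(\B^T\cdot)\bigr).
\end{equation}
When the design is changed from $\mu$ to $\nu$, the objects $g_{cs}$, $\B$, $\Fa$, $F_T$ and the law of $\epsilon$ stay the same.

\begin{lemma}\label{lem:basic}
Let $\mu,\nu$ be compactly supported probability measures, and let $\psi,\psi'$ be continuous.
\begin{itemize}
\item[(a)] If $\nu\le c\mu$, then $R_\nu\le cR_\mu$. If $\|\psi\|\le b$ on both supports, then $|R_\nu(\Ub,\psi)-R_\mu(\Ub,\psi)|\le4b^2\|\nu-\mu\|_1$.
\item[(b)] $|R_\mu(\Ub,\psi)^{1/2}-R_\mu(\Ub,\psi')^{1/2}|\le\sup_{\supp\mu}\|\psi-\psi'\|$.
\item[(c)] If $\mu$ has a density, then $R_\mu(\cdot,\psi)$ is continuous. It is Lipschitz if $\psi$ and the density are continuously differentiable on $\R^p$.
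\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that the infimum may be restricted to $\|a\|\le b$. For (b), $R_\mu^{1/2}$ is the distance to a subspace of $L^2(\mu;\Hb)$. For (c), let $\Ob$ be orthogonal and let $\mu^\Ob$ be the law of $\Ob^T\X$. Then $R_\mu(\Ob\Ub,\psi)=R_{\mu^\Ob}(\Ub,\psi(\Ob\,\cdot))$. As $\Ob\to\I_p$, we have $\|\mu^\Ob-\mu\|_1\to0$ and $\psi(\Ob\,\cdot)\to\psi$ locally uniformly. Both errors are $O(\|\Ob-\I_p\|)$ in the differentiable case. Now apply (a) and (b).
\end{proof}

\subsection{Separable quadratic forms}

\begin{definition}
A quadratic form $Q$ on $\R^{k\times q}$ is \textbf{separable} if it is a finite sum of forms $\Th\mapsto(a^T\Th c)^2$ with $a\in\R^k$, $c\in\R^q$. It is \textbf{strictly separable} if $Q(\Th)-\kappa\|\Th\|^2$ is separable for some $\kappa>0$.
\end{definition}

This is the real analogue of a separable state of a bipartite quantum system \cite{Werner}. By the spectral theorem, $\tr(\M\Th\Cb\Th^T)$ is separable whenever $\M$ and $\Cb$ are positive semidefinite. If $k=1$ or $q=1$, strict separability is the same as positive definiteness. Otherwise it is stronger. In a separable form the monomials $\Theta_{11}\Theta_{22}$ and $\Theta_{12}\Theta_{21}$ have equal coefficients, so the positive definite form $\|\Th\|^2+\Theta_{11}\Theta_{22}$ is not separable.

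\begin{lemma}\label{lem:cone}
The separable forms constitute a closed convex cone $\Qc$. Every strictly separable form lies in its relative interior.
\end{lemma}

\begin{proof}
The generators with $\|a\|=\|c\|=1$ form a compact set, and all of them have trace one. Hence $\Qc$ is closed. For independent uniformly distributed unit vectors $a$ and $c$, we have $\|\Th\|^2=kq\,\E(a^T\Th c)^2$. A linear functional that is nonnegative on $\Qc$ and vanishes at $\|\cdot\|^2$ therefore vanishes on all generators. Thus $\|\cdot\|^2$ is a relative interior point, and so is $\kappa\|\cdot\|^2+Q$ for $\kappa>0$ and $Q\in\Qc$.
\end{proof}

\section{The objective functions of the ECVE}\label{sec:main}

We begin with the properties that every objective function has. For smooth designs, the first two are due to \cite{ECVE}. The expression \eqref{hessian} is familiar from the asymptotic theory of index models [see \cite{Ichimura} for $k=1$].

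\begin{thm}\label{thm:necessary}
In an admissible model, $\Delta_\mu$ is continuous on each $Gr(p,d)$, and $\Delta_\mu(\Ub)=0$ if and only if $\spn\{\B\}\subseteq\spn\{\Ub\}$. Moreover, $\Delta_\mu(\Ub_\Th)=Q_\mu(\Th)+o(\|\Th\|^2)$ as $\Th\to0$, where
\begin{equation}\label{hessian}
Q_\mu(\Th)=\E\bigl\|DG(\Z)\,\Th\,\bigl(\W-\E(\W\mid\Z)\bigr)\bigr\|^2
\end{equation}
is strictly separable.
\end{thm}

\begin{proof}
Continuity is Lemma~\ref{lem:basic}(c), and the inclusion clearly implies $\Delta_\mu(\Ub)=0$. Suppose $\Delta_\mu(\Ub)=0$, so that $G(\B^Tx)=a(\Ub^Tx)$ on a Borel set $N$ with $\mu(N)=1$. Let $v\ne0$ be orthogonal to $\Ub$. A point $x\in N$ with $DG(\B^Tx)\B^Tv\ne0$ is isolated in $N\cap(x+\R v)$. The set of such points meets each line parallel to $v$ in a countable set, so it is null by Fubini's theorem. By continuity, $DG(z)\B^Tv=0$ on $\B^T\Xc$, and (A.4) gives $\B^Tv=0$. This proves the inclusion.

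For $0<\|\Th\|\le1$ and $\bar\Th=\Th/\|\Th\|$, define
\begin{equation}\label{psi}
\psi_\Th(x)=\frac{G(z+\Th w)-G(z)}{\|\Th\|}=\int_0^1DG(z+t\Th w)\,\bar\Th w\,dt .
\end{equation}
These maps are uniformly bounded and equicontinuous on $\Xc$. Since $G(z+\Th w)$ is a function of $\Ub_\Th^Tx$,
\begin{equation}\label{scaling}
\Delta_\mu(\Ub_\Th)=\|\Th\|^2R_\mu(\Ub_\Th,\psi_\Th).
\end{equation}
As $\Th\to0$, $\psi_\Th(x)-DG(z)\bar\Th w\to0$ uniformly on $\Xc$. By Lemma~\ref{lem:basic}, the function $(\Ub,\bar\Th)\mapsto R_\mu(\Ub,DG(z)\bar\Th w)$ is continuous on a compact set. At $\Ub=\B$ it equals $Q_\mu(\bar\Th)$. The expansion follows.

Let $\M(z)=DG(z)^*DG(z)$ and $\Cb(\Z)=\Var(\W\mid\Z)$, so that $Q_\mu(\Th)=\E\tr(\M(\Z)\Th\Cb(\Z)\Th^T)$. The smallest eigenvalue $\kappa(\Z)$ of $\Cb(\Z)$ is almost surely positive, because $\W$ has a conditional density. By (A.4), $\A=\E(\kappa(\Z)\M(\Z))$ is positive definite. If $\kappa_0$ is its smallest eigenvalue, then
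\[
Q_\mu(\Th)-\kappa_0\|\Th\|^2=\E\tr\bigl(\M(\Z)\Th(\Cb(\Z)-\kappa(\Z)\I_q)\Th^T\bigr)+\tr\bigl((\A-\kappa_0\I_k)\Th\Th^T\bigr),
\]
which belongs to the closed convex cone $\Qc$.
\end{proof}

In particular, $\spn\{\B\}$ is the central subspace of every admissible model. The next theorem, proved in the Appendix, is our main construction.

\begin{thm}\label{thm:perturb}
Consider a smooth model with design $\mu$. Let $r:Gr(p,k)\to(0,1)$ be continuous and let $\delta>0$.
\begin{itemize}
\item[(a)] There is a design $\nu$ with support $\Xc$ that satisfies (A.1), (A.2) and $W_\infty(\mu,\nu)\le\delta$, such that
\[
|\Delta_\nu(\Ub)-r(\Ub)\Delta_\mu(\Ub)|\le\delta\,\Delta_\mu(\Ub)\qquad\text{for all }\Ub\in Gr(p,k).
\]
It can be chosen with $\nu(\ball(x,t))\le C_\mu t^k$ for all $x$ and $t>0$, where $C_\mu$ depends on neither $r$ nor $\delta$.
\item[(b)] There is a design $\nu$ with support $\Xc$ that satisfies (A.1) and $W_\infty(\mu,\nu)\le\delta$, such that
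\[
\Delta_\nu(\Ub)=r(\Ub)\Delta_\mu(\Ub)\qquad\text{for all }\Ub\in Gr(p,k).
\]
\end{itemize}
\end{thm}

For example, let $\Nc$ be a small open neighborhood of $\B$, let $\gamma$ be positive and continuous, and take $r=c\gamma/\max(\Delta_\mu,\min_{\Nc^c}\Delta_\mu)$ with a small $c>0$. Part (b) gives $\Delta_\nu=c\gamma$ outside $\Nc$. Thus the objective function of a linear regression can be exactly constant, or nowhere differentiable, outside an arbitrarily small neighborhood of the true direction. By part (a), its values at finitely many subspaces other than $\B$ can be put in any strict order while (A.2) continues to hold.

Call an ensemble \textit{nontrivial} if there are continuous distributions $F_0,F_1$ on $\R$ with $\int f_t\,dF_0\ne\int f_t\,dF_1$ for a set of $t$ of positive $F_T$-measure. The indicator ensemble is nontrivial for every $F_T$.

\begin{thm}\label{thm:char}
Fix a uniformly bounded nontrivial ensemble, a subspace $\B\in Gr(p,k)$, and a function $\gamma:Gr(p,k)\to\R$. The following are equivalent.
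\begin{itemize}
\item[(i)] There are $c>0$ and an admissible model with central subspace $\spn\{\B\}$ whose excess objective function is $c\gamma$.
\item[(ii)] The function $\gamma$ is continuous, $\gamma(\Ub)>\gamma(\B)=0$ for all $\Ub\ne\B$, and $\gamma(\Ub_\Th)=Q(\Th)+o(\|\Th\|^2)$ for a strictly separable form $Q$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:necessary} shows that (i) implies (ii). Assume (ii). Consider the forms
\[
\Th\mapsto\int(z^T\Th w)^2f(z,w)\,dz\,dw,
\]
where $f\in C^\infty(\R^p)$ is positive in the open unit ball, zero elsewhere, and even in $w$. They constitute a convex cone in $\Qc$. Concentrating $f$ near the points $(a/2,\pm c/2)$, for unit vectors $a,c$, shows that this cone is dense in $\Qc$. A convex set in a finite-dimensional space contains the relative interior of its closure \cite[Thm. 6.3]{Rockafellar}. By Lemma~\ref{lem:cone}, $Q$ is therefore represented by some $f$. Let $\mu$ have density proportional to $f$.

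Given $\X$, draw $Y$ from $F_1$ with probability $\|\Z\|^2$ and from $F_0$ otherwise. The conditional quantile transform puts this in the form \eqref{model}. With $G_i=(\int f_t\,dF_i)_t$, we have $G(z)=G_0+\|z\|^2(G_1-G_0)$ and $G_1\ne G_0$, so the model is smooth. Since $\E(\W\mid\Z)=0$,
\[
Q_\mu(\Th)=4\|G_1-G_0\|^2\,\E(\Z^T\Th\W)^2,
\]
a positive multiple of $Q$. Hence $\gamma/\Delta_\mu$ extends to a positive continuous function on $Gr(p,k)$. Apply Theorem~\ref{thm:perturb}(b) to $r=c\gamma/\Delta_\mu$ with $c$ small.
\end{proof}

Using Theorem~\ref{thm:perturb}(a) in the last step shows that every $\gamma$ in (ii) is also attained by smooth models, up to scale and to any prescribed relative error.

\section{Construction of the designs}\label{sec:construction}

The mechanism behind Theorem~\ref{thm:perturb} depends neither on squared error loss nor on the structural dimension. We state it in this generality.

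A \textit{loss} is a function $\ell:\Xc\times\mathbb N\to[0,1]$ with $\inf_a\ell(x,a)=0$ for all $x$. One may think of $\ell(x,a)$ as the conditional regret of action $a$ given $\X=x$. The Bayes regret of an observer of $\Ub^T\X$ is
\[
\Rc_\mu(\Ub,\ell)=\inf_{a(\cdot)}\int\ell\bigl(x,a(\Ub^Tx)\bigr)\,d\mu(x),
\]
the infimum being over measurable rules. A family $\mathcal L$ of losses is \textit{equicontinuous} if the functions $\ell(\cdot,a)$, $\ell\in\mathcal L$, $a\in\mathbb N$, have a common modulus of continuity. If $\|\psi\|\le1$ and $(h_a)$ is dense in the unit ball of $\Hb$, the loss $\|\psi(x)-h_a\|^2/4$ has regret $R_\mu(\Ub,\psi)/4$. The excess misclassification probability, with continuous class probabilities, is another example.

\begin{thm}\label{thm:erasure}
Let $\mu$ satisfy (A.1), let $\mathcal L$ be an equicontinuous family of losses, and let $1\le d<p$. Let $0<\tau<1$, let $\rho:Gr(p,d)\to[0,\tau]$ be continuous, and let $\delta>0$ and $m\in\mathbb N$. There is a probability measure $\nu^*$ with density in $C_c^\infty(\operatorname{int}\Xc)$ that gives every dyadic cube of side $2^{-m}$ the same mass as $\mu$, such that $\nu=(1-\tau)\mu+\tau\nu^*$ satisfies
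\[
\sup_{\ell\in\mathcal L}\ \sup_{\Ub\in Gr(p,d)}\bigl|\Rc_\nu(\Ub,\ell)-(1-\rho(\Ub))\,\Rc_\mu(\Ub,\ell)\bigr|\le\delta .
\]
If $\mu$ has a bounded density, one can also achieve $\nu(\ball(x,t))\le C_\mu t^d$ for all $x$ and $t>0$, with $C_\mu$ depending only on $\mu$.
\end{thm}

Equality of the masses of the cubes gives $W_\infty(\mu,\nu)\le\sqrt p\,2^{-m}$. The theorem says that, under $\nu$, the observer of $\Ub^T\X$ learns almost the whole vector $\X$ with probability about $\rho(\Ub)$, and otherwise learns as much as under $\mu$.

The proof, given in the Appendix, has four steps.
\begin{enumerate}
\item The mass in a small cube is placed on parallel $d$-dimensional plates, which are repeatedly cut and turned. A projection that collapses the plates at some stage has a very small image of the support, and membership in this image identifies the cube. Projections that stay away from collapsing them are almost unchanged in total variation (Lemma~\ref{lem:blinds}).
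\item The projections that collapse a given plate form an algebraic hypersurface of $Gr(p,d)$. Nevertheless, the sets swept out by these hypersurfaces approximate every open set in measure (Lemmas~\ref{lem:hit} and~\ref{lem:dense}).
\item Averaging over small rotations removes the exceptional subspaces (Lemma~\ref{lem:uniform}).
\item The cubes are treated at successively finer scales, so that their images can be told apart.
\end{enumerate}

\section{Sharpness of the construction}\label{sec:sharp}

Theorem~\ref{thm:perturb} can only lower the excess objective function, gives up (A.2) in order to be exact, and bounds the mass of balls only with exponent $k$. All three restrictions are necessary.

\begin{thm}\label{thm:sharp}
Consider an admissible model with design $\mu$. Let all other designs be absolutely continuous with support $\Xc$.
\begin{itemize}
\item[(a)] If $W_\infty(\mu,\nu_n)\to0$, then $\limsup_n\Delta_{\nu_n}(\Ub)\le\Delta_\mu(\Ub)$ for every $\Ub$.
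\item[(b)] If $\nu$ satisfies (A.2), then $\Delta_\nu$ is Lipschitz.
\item[(c)] Let $k<s\le p$, and suppose $\mu$ and $\nu$ give every ball of radius $t$ mass at most $C_0t^s$. If $W_\infty(\mu,\nu)\le\delta\le1$, then
\[
\int_{Gr(p,k)}|\Delta_\nu-\Delta_\mu|\,d\sigma\le C\,\delta^{(s-k)/(s+2)},
\]
where $C$ depends only on $C_0$, $s$, $p$, $\Xc$ and $G$.
\end{itemize}
\end{thm}

Part (a) is the known upper semicontinuity of the minimum mean squared error \cite{WuVerdu}. Part (c) uses the Fourier method for projections introduced by Kaufman \cite{Kaufman}. Together, Theorems~\ref{thm:perturb}(a) and~\ref{thm:sharp}(c) locate a threshold at the structural dimension. Under a uniform bound on the mass of balls with exponent $s>k$, the excess objective function depends H\"older continuously on the design, in $L^1(\sigma)$. At $s=k$, with a sufficiently large constant, it is discontinuous at every smooth design.

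\section{Consequences for estimation}\label{sec:estimation}

Under conditions on the kernel, the bandwidth, the ensemble and the conditional moments of the response, the sample objective function of \texttt{ECVE} converges to $L_\Fa$ uniformly in probability \cite[Thm. 10]{ECVE}. These conditions involve the design only through (A.1), (A.2) and $\Xc$. If they hold for $\mu$, they therefore hold for the designs in this section.

\begin{cor}\label{cor:descent}
Consider a smooth model with design $\mu$, an open neighborhood $\Nc$ of $\B$ in $Gr(p,k)$, and $\delta>0$. There is a design $\nu$ with support $\Xc$, satisfying (A.1), (A.2) and $W_\infty(\mu,\nu)\le\delta$, with the following property. Let $L_n$ be continuous random functions that converge uniformly in probability to the objective function under $\nu$. With probability tending to one, no continuous path along which $L_n$ is nonincreasing leads from a point outside $\Nc$ to a global minimizer of $L_n$.
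\end{cor}

\begin{proof}
We may assume $\Nc^c\ne\emptyset$. Take an open neighborhood $\Nc'$ of $\B$ whose closure lies in $\Nc$. Choose $r$ equal to $1/2$ on $\partial\Nc'$ and to a very small constant on $\Nc^c$. Theorem~\ref{thm:perturb}(a), with a sufficiently small tolerance, gives $\max_{\Nc^c}\Delta_\nu<\min_{\partial\Nc'}\Delta_\nu$. With probability tending to one, $L_n$ satisfies the same inequality and has all its global minimizers in $\Nc'$. A path from $\Nc^c$ to $\Nc'$ meets $\partial\Nc'$.
\end{proof}

The global minimizer is still consistent in Corollary~\ref{cor:descent}. If the working dimension is too small, the global minimizer itself can be placed anywhere.

\begin{cor}\label{cor:under}
Consider a smooth model with design $\mu$. Let $1\le d<k$, let $\Nc\subset Gr(p,d)$ be open and nonempty, and let $\delta>0$. There is a design $\nu$ with support $\Xc$, satisfying (A.1), (A.2) and $W_\infty(\mu,\nu)\le\delta$, for which all minimizers of $L_\Fa$ over $Gr(p,d)$ lie in $\Nc$.
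\end{cor}

\begin{proof}
By Theorem~\ref{thm:necessary}, $b=\min_{Gr(p,d)}\Delta_\mu>0$. Pick $\Ub^*\in\Nc$ and $\tau<1$ with $(1-\tau)\Delta_\mu(\Ub^*)<b/2$. Take a continuous $\rho$ with values in $[0,\tau]$ that vanishes outside $\Nc$ and has $\rho(\Ub^*)=\tau$. Theorem~\ref{thm:erasure}, with $m$ large, gives a design with $|\Delta_\nu-(1-\rho)\Delta_\mu|<b/4$.
\end{proof}

If $d\le p-k$, the set $\Nc$ may consist of subspaces that are almost orthogonal to the central subspace.

\section{Discussion}\label{sec:discussion}

For admissible models, the population theory of \cite{ECVE} can be extended by the strict separability of the quadratic term, and, up to shift and scale, by nothing else. The smoothness condition (A.2) does not restrict the possible shapes beyond an arbitrarily small relative error. A guarantee for continuous descent from a random start must therefore use quantitative or structural information on the design. Knowledge of the link does not suffice, and neither does closeness to a well behaved design in $W_\infty$.

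The results have three limitations. The exact characterization is for the class without (A.2), and we do not determine which functions are attained exactly under (A.2). The objective function is prescribed for one dimension at a time. Finally, the constructed densities have structure at very small scales, and we give no bound on the sample size at which the barrier in Corollary~\ref{cor:descent} appears.

\newpage
\section*{Appendix}

We first prove four lemmas that lead to Theorem~\ref{thm:erasure}. In them, $p$ and $d$ are arbitrary integers with $1\le d<p$.

\begin{definition}
A \textbf{swept set} is a subset of $Gr(p,d)$ of the form
\[
\Kc(\Gamma)=\{\Ub:\det(\Ub^T\T)=0\text{ for some }\T\in\Gamma\},
\]
where $\Gamma\subset\R^{p\times d}$ is a finite, possibly empty, union of closed line segments.
\end{definition}

Finite unions and orthogonal images of swept sets are swept. A swept set is compact. It is also semialgebraic, by the Tarski--Seidenberg theorem, so its boundary is $\sigma$-null.

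\begin{lemma}\label{lem:blinds}
Let $\Kc$ be a swept set and let $\Hc\subset Gr(p,d)$ be compact and disjoint from $\Kc$. Let $\mu$ be an absolutely continuous probability measure concentrated on a bounded open set $O$, and let $\eta>0$. There is a probability measure $\nu$ with density in $C_c^\infty(O)$ such that
\[
\|\Ub_\#\nu-\Ub_\#\mu\|_1\le\eta\quad\text{for }\Ub\in\Hc,\qquad\qquad
\lambda(\Ub^T\supp\nu)\le\eta\quad\text{for }\Ub\in\Kc .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blinds}]
Write $\Kc=\Kc(\Gamma)$. If $\Gamma$ is empty, a smooth approximation of $\mu$ suffices. Let $\Gamma$ consist of $l\ge1$ segments. By compactness, the matrices $\Ub^T\T$ with $\Ub\in\Hc$, $\T\in\Gamma$, and their inverses, are uniformly bounded. All $o(1)$ terms below are uniform in $\Ub\in\Hc$. The proof has four steps.

\smallskip
(i) \textit{Plates.} A \textit{plate measure with frame} $\T\in\Gamma$ is a probability measure $\nu$ given as a finite sum, over $i$, of the images of $\alpha_i(z)\,dz$ under $z\mapsto x_i+\T z$. Here each $\alpha_i\ge0$ is continuous with compact support in $\R^d$. Put $\area(\nu)=\sum_i\lambda(\supp\alpha_i)$. For every $\Ub\in Gr(p,d)$,
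\begin{equation}\label{shadow}
\lambda(\Ub^T\supp\nu)\le\area(\nu)\,|\det(\Ub^T\T)|.
\end{equation}
For $\Ub\in\Hc$ and $\A=\Ub^T\T$, the measure $\Ub_\#\nu$ has density $u=\sum_iu_i$, where
\[
u_i(y)=|\det\A|^{-1}\alpha_i(z_i(y)),\qquad z_i(y)=\A^{-1}(y-\Ub^Tx_i).
\]
For fixed $\nu$, these functions are bounded and equicontinuous, uniformly in $\Ub\in\Hc$.

Let $\T_0$ be an endpoint of the first segment. There is a plate measure $\nu_0$ with frame $\T_0$ and support in $O$ such that
\begin{equation}\label{start}
\|\Ub_\#\nu_0-\Ub_\#\mu\|_1\le\eta/3,\qquad\Ub\in\Hc .
\end{equation}
Indeed, approximate $\mu$ in total variation by the law of $\X_1+\T_0\zeta$. Here $\X_1$ has a density with compact support in $O$, and $\zeta$ is independent of $\X_1$ with a continuous density supported close to the origin. Then round $\X_1$ to a grid of mesh $s$. Given $\X_1$, this translates the projected conditional law by $O(s)$, and so changes it by $o(1)$ in total variation as $s\to0$.

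\smallskip
(ii) \textit{One cut.} Let $\nu$ be a plate measure with frame $\T$, let $\T'\in\Gamma$, and let $\varphi$ be a continuous, compactly supported probability density on $\R^d$, called the \textit{profile}. For $s>0$ and $j\in\mathbb Z^d$, let $\alpha_{ij}$ be the mean of $\alpha_i$ over $s(j+[0,1)^d)$. Define $\nu^s$ as the sum, over all $(i,j)$ with $\alpha_{ij}>0$, of the images of $\alpha_{ij}\varphi(z/s)\,dz$ under $z\mapsto x_i+s\T j+\T'z$. It is a plate measure with frame $\T'$. Since the sets $\supp\alpha_i$ are compact, as $s\to0$,
\begin{equation}\label{areabound}
W_\infty(\nu,\nu^s)=O(s),\qquad\area(\nu^s)\le\lambda(\supp\varphi)\area(\nu)+o(1).
\end{equation}

For $\Ub\in\Hc$, let $\Nb=\A^{-1}\Ub^T\T'$ and $\varphi_\Nb(z)=|\det\Nb|^{-1}\varphi(\Nb^{-1}z)$. The function $P=\sum_{j\in\mathbb Z^d}\varphi_\Nb(\cdot-j)$ is periodic, has mean one, and is bounded uniformly in $\Ub$. Define the \textit{cost} of the cut as
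\[
\chi=\sup_{\Ub\in\Hc}\int_{[0,1]^d}(P-1)^2\,d\lambda ,
\]
with $\chi=0$ if $\Hc$ is empty. The density of $\Ub_\#\nu^s$ is
\[
u^s(y)=|\det\A|^{-1}\sum_{i,j}\alpha_{ij}\,\varphi_\Nb\bigl(z_i(y)/s-j\bigr)=\sum_iu_i(y)P\bigl(z_i(y)/s\bigr)+o(1),
\]
uniformly in $y$, because only indices with $\|sj-z_i(y)\|=O(s)$ contribute. By the Cauchy--Schwarz inequality, the square of the last sum is at most $u(y)\sum_iu_i(y)P(z_i(y)/s)^2$. Furthermore,
\[
\int u(y)u_i(y)P\bigl(z_i(y)/s\bigr)^2dy=\int u(\Ub^Tx_i+\A z)\,\alpha_i(z)\,P(z/s)^2\,dz\le(1+\chi)\int uu_i\,d\lambda+o(1).
\]
To obtain the inequality, replace the equicontinuous factor $u(\Ub^Tx_i+\A z)\alpha_i(z)$ by its mean on each period cube. All supports lie in a fixed ball, so summing over $i$ gives
\begin{equation}\label{energy}
\|u^s\|_2^2\le(1+\chi)\|u\|_2^2+o(1).
\end{equation}

\smallskip
(iii) \textit{Two profiles.} For a \textit{jump}, $\T$ and $\T'$ are arbitrary in $\Gamma$, and $\varphi=\Lambda^{-d}\varphi_0(\cdot/\Lambda)$ for a fixed profile $\varphi_0$. Then $P(z)$ is a Riemann sum for $\int\varphi_0\,d\lambda=1$, with mesh $O(1/\Lambda)$. Hence the cost tends to zero as $\Lambda\to\infty$, uniformly in $\T,\T'$.

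For a \textit{turn}, $\|\T-\T'\|\le C/n$ with $n$ large. We take for $\varphi$ the density of $\xi+\beta\xi'$, where $\xi,\xi'$ are independent and uniform on $[0,1]^d$ and $0<\beta\le1$. This is a product of trapezoids, and
\[
\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)=1,\qquad\lambda(\supp\varphi)=(1+\beta)^d,\qquad\|\nabla\varphi\|_2^2\le2d/\beta .
\]
We have $\|\Nb^{-1}-\I_d\|\le C/n$. Integrating $\nabla\varphi$ along the segment from $z$ to $\Nb^{-1}z$ gives $\|\varphi_\Nb-\varphi\|_2\le C(1+\|\nabla\varphi\|_2)/n$. The function $P-1$ is the periodization of $\varphi_\Nb-\varphi$, whose support meets a bounded number of unit cubes. Thus a turn has cost
\begin{equation}\label{turncost}
\chi\le\frac{C}{n^2\beta},
\end{equation}
where $C$ depends only on $\Gamma$ and $\Hc$.

\smallskip
(iv) \textit{The sweep.} Starting from $\nu_0$, traverse each segment of $\Gamma$ in $n$ turns of equal length with $\beta=b/n$, and pass to the next segment by a jump. The parameters are chosen in the following order.

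Fix $\kappa>0$, to be specified in terms of $\nu_0$, $O$ and $\eta$. Choose the jump profile so that the jumps cost at most $\kappa/2$ in total, and let $v\ge1$ bound the volume of its support. By \eqref{turncost}, the $ln$ turns cost at most $Cl/b$ in total. Choose $b$ so that this is at most $\kappa/2$. By \eqref{areabound}, if the scales $s$ of the cuts are small enough, all areas are at most
\[
a^*=2\area(\nu_0)\,v^l\,e^{dlb},
\]
which does not depend on $n$.

Let $\nu_i$ and $\T_i$ be the successive measures and frames. The determinant is Lipschitz on bounded sets. Hence, for a constant $C_1$ that depends only on $\Gamma$, the compact sets $\Kc_i=\{\Ub:|\det(\Ub^T\T_i)|\le C_1/n\}$ cover $\Kc$. Choose $n\ge b$ so large that \eqref{turncost} applies and $a^*C_1/n<\eta$.

It remains to choose the scales, one after another. Once $\nu_i$ is built, \eqref{shadow} gives $\lambda(\Ub^T\supp\nu_i)<\eta$ on $\Kc_i$. There is an open neighborhood $O_i$ of $\supp\nu_i$ with
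\begin{equation}\label{persist}
\lambda(\Ub^TO_i)<\eta\qquad\text{for all }\Ub\in\Kc_i .
\end{equation}
Indeed, for each $\Ub\in\Kc_i$, the $2t$-neighborhood of the compact set $\Ub^T\supp\nu_i$ has measure below $\eta$ for some $t>0$. It contains the image of the $t$-neighborhood of $\supp\nu_i$ under all projections close to $\Ub$. Compactness of $\Kc_i$ gives \eqref{persist}. We take all later scales so small that the later supports remain in $O$ and in $O_i$.

Let $u^0$ and $u$ be the projected densities of $\nu_0$ and of the last measure $\nu'$, for $\Ub\in\Hc$. There are finitely many cuts, of total cost at most $\kappa$. By \eqref{energy}, \eqref{areabound} and the equicontinuity of $u^0$, the scales can also be taken so small that
\[
\|u\|_2^2\le e^\kappa\|u^0\|_2^2+\kappa,\qquad\int uu^0\,d\lambda=\int u^0(\Ub^Tx)\,d\nu'(x)\ge\|u^0\|_2^2-\kappa .
\]
Therefore $\|u-u^0\|_2^2\le(e^\kappa-1)\|u^0\|_2^2+3\kappa$. Both functions vanish outside a ball determined by $O$. So $\kappa$ can be fixed at the outset in such a way that $\|u-u^0\|_1\le\eta/3$ for all $\Ub\in\Hc$.

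Finally, let $\nu$ be the convolution of $\nu'$ with a smooth density of sufficiently small support. Its support stays in $O$ and in all $O_i$. By the equicontinuity of $u$, its projections for $\Ub\in\Hc$ are within $\eta/3$ of those of $\nu'$. The lemma follows from \eqref{start} and \eqref{persist}.
\end{proof}

For $E\subset\R^p\setminus\{0\}$, let $\hit(E)=\{S\in Gr(p,d):S\cap E\ne\emptyset\}$. The next lemma is an approximate, projective form of Falconer's theorem \cite{Falconer}. We deduce it from Lemma~\ref{lem:blinds}.

\begin{lemma}\label{lem:hit}
For every open $D\subset Gr(p,d)$ and $\eta>0$ there is an open $E\subset\R^p\setminus\{0\}$ with $\sigma(D\,\triangle\,\hit(E))<\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
For $d=1$, take the union of the lines in $D$ without the origin. Let $d\ge2$. It suffices to find, for each $S_0\in D$, an open neighborhood $D'$ of $S_0$ and open sets $E_n$ with
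\begin{equation}\label{local}
\sigma(D'\setminus\hit(E_n))\to0,\qquad\sigma(\hit(E_n)\setminus D)\to0 .
\end{equation}
Countably many such $D'$ cover $D$, and the union of corresponding sets $E_n$, with errors of sum less than $\eta$, is then as required.

Put $e=p-d$. For $\Th\in\R^{e\times(d-1)}$ and $c\in\R^e$, let
\[
S_{\Th,c}=\{(z,w,t)\in\R^e\times\R^{d-1}\times\R:\pi_\Th(z,w)=tc\},\qquad\pi_\Th(z,w)=z+\Th w .
\]
Choose the orthonormal coordinates so that $S_0=S_{0,0}$. This chart covers $Gr(p,d)$ up to a null set, and $\sigma$ has an integrable density in it. Write $|\Th|_\infty$ for the largest absolute entry. Choose $b>0$ and an open ball $O\subset\R^{p-1}$ centered at the origin such that $S_{\Th,c}\in D$ whenever $|\Th|_\infty<2b$ and $c\in\pi_\Th O$. Let $D'=\{S_{\Th,c}:|\Th|_\infty<b,\ c\in\pi_\Th O\}$.

We apply Lemma~\ref{lem:blinds} in $Gr(p-1,e)$, identifying $\Th$ with the row space of $\pi_\Th$. Let $\Gamma$ consist of the segments
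\[
\T_{ij}(t)=\begin{pmatrix}\I_e\\ t\,\mathbf e_j\mathbf e_i^T\end{pmatrix},\qquad|t|\le\frac1{2b},\quad1\le i\le e,\quad1\le j\le d-1,
\]
where $\mathbf e_i,\mathbf e_j$ are standard basis vectors. Since $\det(\pi_\Th\T_{ij}(t))=1+t\Theta_{ij}$, we have $\Th\in\Kc(\Gamma)$ exactly when $|\Th|_\infty\ge2b$. Take $\Hc=\{|\Th|_\infty\le b\}$, the uniform distribution $\mu$ on $O$, and tolerance $1/n$. Let $O_n\subset O$ be the open set on which the resulting density is positive, and let $E_n=\{t(x,1):t\ne0,\ x\in O_n\}$. Then $S_{\Th,c}\in\hit(E_n)$ if and only if $c\in\pi_\Th O_n$.

If $|\Th|_\infty<b$, the set $\pi_\Th O\setminus\pi_\Th O_n$ has mass at most $1/n$ under the image of $\mu$. This image has a positive density on the bounded set $\pi_\Th O$, so $\lambda(\pi_\Th O\setminus\pi_\Th O_n)\to0$. If $|\Th|_\infty\ge2b$, then $\lambda(\pi_\Th O_n)\to0$. If $|\Th|_\infty<2b$, every $S_{\Th,c}$ in $\hit(E_n)$ lies in $D$. Fubini's theorem and dominated convergence give \eqref{local}.
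\end{proof}

\begin{lemma}\label{lem:dense}
For every open $D\subset Gr(p,d)$ and $\eta>0$ there is a swept set $\Kc$ with $\sigma(D\,\triangle\,\Kc)<\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $\mathcal C$ be the class of measurable sets that are limits in measure of swept sets. It is closed under limits in measure and under countable unions. By Lemma~\ref{lem:hit}, it suffices to show that $\hit(E)\in\mathcal C$ for open $E$.

For a subspace $\Lambda$ of dimension $p-d+1$, let $\mathcal G_\Lambda$ be the set of $S\in Gr(p,d)$ for which $S\cap\Lambda$ is a line. It is open and has full measure. As $\Lambda$ runs through a countable dense set of such subspaces,
\begin{equation}\label{union}
\hit(E)=\bigcup_\Lambda\{S\in\mathcal G_\Lambda:S\cap\Lambda\cap E\ne\emptyset\}.
\end{equation}
Indeed, if $x\in S\cap E$, then $\Lambda_0=S^\perp\oplus\R x$ meets $S$ in $\R x$, and $S\cap\Lambda$ is a line depending continuously on $\Lambda$ near $\Lambda_0$.

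Fix $\Lambda$. For $S\in\mathcal G_\Lambda$, let $H(S)$ be the hyperplane of $\Lambda$ orthogonal to $S\cap\Lambda$. The map $H$ commutes with the orthogonal maps that preserve $\Lambda$. It therefore carries $\sigma$ to the invariant measure on the hyperplanes of $\Lambda$. The term of \eqref{union} belonging to $\Lambda$ is the preimage under $H$ of an open set. By Lemma~\ref{lem:hit}, now applied to hyperplanes in $\Lambda$, this term is a limit in measure of sets $\{S:H(S)\cap E'\ne\emptyset\}$ with $E'$ open in $\Lambda$.

A hyperplane that meets $E'$ meets one of the countably many segments $I\subset E'$ whose endpoints lie in a fixed countable dense subset of $\Lambda$. It remains to treat $\{S:H(S)\cap I\ne\emptyset\}$. Let the $d-1$ columns of $\A$ be a basis of $\Lambda^\perp$. For $S=\spn\{\Ub\}\in\mathcal G_\Lambda$ and $v\in\Lambda$, the determinant of $\Ub^T(\A,v)$ vanishes exactly when some nonzero vector of $S$ is orthogonal to $\Lambda^\perp$ and to $v$. This means $v\in H(S)$. Hence the set in question agrees on $\mathcal G_\Lambda$ with the swept set $\Kc(\{(\A,v):v\in I\})$.
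\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\rho:Gr(p,d)\to[0,1]$ be continuous and $\delta>0$. There are swept sets $\Kc_1,\dots,\Kc_J$ and nonempty compact sets $\Hc_1,\dots,\Hc_J$, with $\Hc_j\cap\Kc_j=\emptyset$, such that for every $\Ub\in Gr(p,d)$
\[
\frac{\#\{j:\Ub\in\Kc_j\}}J\ge\rho(\Ub)-\delta,\qquad\frac{\#\{j:\Ub\in\Hc_j\}}J\ge1-\rho(\Ub)-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put $\eta=\delta/4$, take an integer $N\ge1/\eta$, and let $D_i=\{\rho>i/N\}$ for $1\le i\le N$. The mean of the indicators $1_{D_i}$ is within $\eta$ of $\rho$. Let $\mathcal O$ be an open neighborhood of the identity in the orthogonal group such that $|\rho(\Ob^T\Ub)-\rho(\Ub)|\le\eta$ for all $\Ob\in\mathcal O$ and all $\Ub$. Let $\omega>0$ be its Haar probability.

Apply Lemma~\ref{lem:dense} to $D_i$ with a small closed ball removed. This gives a swept set $\Kc^i$ with $\sigma(\Kc^i)<1$ and $\sigma(\Kc^i\triangle D_i)<\eta\omega$. Its boundary is null. Hence there are continuous functions $a_i,b_i$ with values in $[0,1]$ such that $a_i$ vanishes outside $\Kc^i$, the support $\Hc^i$ of $b_i$ is nonempty and disjoint from $\Kc^i$, and
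\[
\int|a_i-1_{D_i}|\,d\sigma<\eta\omega,\qquad\int|b_i-1_{D_i^c}|\,d\sigma<\eta\omega .
\]
Let $\bar a$ and $\bar b$ be the means over $i$, and let $\Ob$ be uniform on $\mathcal O$. For every $\Ub$, the law of $\Ob^T\Ub$ is at most $\sigma/\omega$. Therefore
\[
\E\,\bar a(\Ob^T\Ub)\ge\rho(\Ub)-3\eta,\qquad\E\,\bar b(\Ob^T\Ub)\ge1-\rho(\Ub)-3\eta .
\]
Sample means of bounded random functions that are continuous on a compact parameter set converge uniformly, almost surely \cite[Thm. 2]{Jennrich}. So there are $\Ob_1,\dots,\Ob_n$ for which the sample means satisfy the same inequalities for all $\Ub$, with $4\eta$ in place of $3\eta$. The $nN$ pairs $(\Ob_h\Kc^i,\Ob_h\Hc^i)$ have the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
We may assume $\delta\le1/2$, and it suffices to obtain an absolute multiple of $\delta$ as the bound. Let $O_1,O_2,\dots$ be the finitely many intersections of $\operatorname{int}\Xc$ with open dyadic cubes of side $2^{-m}$ that have mass $\pi_i=\mu(O_i)>0$. These masses sum to one. Let $\mu_i$ be $\mu$ conditioned on $O_i$, and pick $x_i\in O_i$. After increasing $m$, every $\ell(\cdot,a)$ oscillates by at most $\delta$ on each $O_i$. Replacing $\ell(x,a)$ by $\ell(x_i,a)$ on $O_i$ changes all regrets by at most $\delta$. We therefore assume that the losses are constant on each $O_i$.

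\smallskip
(i) \textit{The measure.} Apply Lemma~\ref{lem:uniform} to $\rho/\tau$, and pick $\Ub_j\in\Hc_j$. Number the pairs $(i,j)$ as $n=1,2,\dots$. We construct probability measures $\nu_n=\nu_{ij}$ in this order, each absolutely continuous with compact support in $O_i$.

For a Borel set $N\subset\R^d$, the volume of $\{x\in\Xc:\Ub^Tx\in N\}$ is at most $C\lambda(N)$, uniformly in $\Ub$. So there is $0<\eta_n\le\delta$ such that, for all $\Ub$ and $N$,
\begin{equation}\label{earlier}
\lambda(N)\le\eta_n\quad\Longrightarrow\quad(\Ub_\#\mu)(N)\le\delta2^{-n}\ \text{ and }\ (\Ub_\#\nu_{n'})(N)\le\delta2^{-n}\ \text{ for all }n'<n .
\end{equation}
Let $\nu'$ be given by Lemma~\ref{lem:blinds} for $\Kc_j,\Hc_j,\mu_i,O_i$ and $\eta_n$. Let $u$ and $v$ be the densities of $(\Ub_j)_\#\mu_i$ and $(\Ub_j)_\#\nu'$. Multiply $\nu'$ by $\min\{1,(u/v)(\Ub_j^Tx)\}$, which removes mass at most $\eta_n$, and normalize. The result $\nu_{ij}$ is within $2\eta_n$ of $\nu'$ in total variation, and
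\begin{align}
\|\Ub_\#\nu_{ij}-\Ub_\#\mu_i\|_1&\le3\delta&&\text{for }\Ub\in\Hc_j,\label{hidden}\\
\lambda(\Ub^T\supp\nu_{ij})&\le\eta_n&&\text{for }\Ub\in\Kc_j,\label{visible}\\
(\Ub_j)_\#\nu_{ij}&\le2\,(\Ub_j)_\#\mu_i .\label{trim}
\end{align}
Put $\nu^*=J^{-1}\sum_{i,j}\pi_i\nu_{ij}$ and $\nu=(1-\tau)\mu+\tau\nu^*$. The masses of the cubes are those of $\mu$.

If $\mu$ has a bounded density, its $d$-dimensional projections have uniformly bounded densities. By \eqref{trim}, the measure $\sum_i\pi_i\nu_{ij}$ has one projection whose density is at most twice that bound. Hence this measure, $\mu$ and $\nu$ all give balls of radius $t$ mass at most $C_\mu t^d$.

\smallskip
(ii) \textit{Lower bound.} Fix $\Ub$ and $\ell$, and split $\nu=\nu^K+\nu^H+\nu^R$. The part $\nu^K$ collects the terms with $\Ub\in\Kc_j$. The part $\nu^H$ collects $(1-\tau)\mu$ and the terms with $\Ub\in\Hc_j$. The mass of $\nu^K$ is at least $\rho(\Ub)-\delta$, and the mass $\beta$ of $\nu^H$ is at least $1-\rho(\Ub)-\delta$. Consequently $|\beta-(1-\rho(\Ub))|\le\delta$, and $\nu^R$ has mass at most $2\delta$. Since $\ell$ is constant on each $O_i$, \eqref{hidden} shows that every rule $a$ satisfies
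\begin{equation}\label{compare}
\Bigl|\int\ell(x,a(\Ub^Tx))\,d\nu^H-\beta\int\ell(x,a(\Ub^Tx))\,d\mu\Bigr|\le3\delta .
\end{equation}
In particular, $\Rc_\nu(\Ub,\ell)\ge\beta\,\Rc_\mu(\Ub,\ell)-3\delta$.

\smallskip
(iii) \textit{Upper bound.} Let $a^*$ be a rule whose expected loss under $\mu$ is at most $\Rc_\mu(\Ub,\ell)+\delta$. Choose actions $a_i$ with $\ell(x_i,a_i)\le\delta$. Call $n=(i,j)$ \textit{visible} if $\Ub\in\Kc_j$, and put $N_n=\Ub^T\supp\nu_n$. Define $a(y)=a_i$ if $n=(i,j)$ is the last visible index with $y\in N_n$, and $a(y)=a^*(y)$ if there is no such index.

Let $n$ be visible. Under $\nu_n$, the point $\Ub^Tx$ lies in $N_n$. By \eqref{earlier} and \eqref{visible}, it lies in the set of a later visible index with probability at most $\delta$. So the expected loss of $a$ under $\nu_n$ is at most $2\delta$. In the same way, $a(\Ub^Tx)$ differs from $a^*(\Ub^Tx)$ with $\mu$-probability at most $\delta$. With \eqref{compare},
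\[
\Rc_\nu(\Ub,\ell)\le2\delta+\beta\bigl(\Rc_\mu(\Ub,\ell)+2\delta\bigr)+3\delta+2\delta\le\beta\,\Rc_\mu(\Ub,\ell)+9\delta .
\]

Finally, convolve $\nu^*$ with a smooth density of sufficiently small support. This preserves the masses of the cubes and the bound for balls, keeps the support in $\operatorname{int}\Xc$, and changes $\nu$ by at most $\delta$ in total variation.
\end{proof}

Theorem~\ref{thm:erasure} controls absolute errors, while $\Delta_\mu$ vanishes at $\B$. The next lemma gives relative errors. It also matches the quadratic term exactly, which is what allows it to be iterated.

\begin{lemma}\label{lem:relative}
Consider a smooth model with design $\mu$. Let $\tau,\delta\in(0,1)$ and $m\in\mathbb N$, and let $\rho:Gr(p,k)\to[0,\tau]$ be continuous. There is a design $\nu$ with support $\Xc$, satisfying (A.1) and (A.2), such that
\begin{itemize}
\item[(a)] $\nu\ge(1-\delta)(1-\tau)\mu$, and $\nu$ and $\mu$ agree on the dyadic cubes of side $2^{-m}$;
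\item[(b)] $\Delta_\nu/\Delta_\mu$ extends continuously to $\B$ and is everywhere within $\delta$ of $1-\rho$;
\item[(c)] $\nu(\ball(x,t))\le C_\mu t^k$ for all $x$ and $t>0$, with $C_\mu$ depending only on $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:relative}]
We first prepare a correction of the quadratic term. Let $f$ be the density of $\mu$ and $\M(z)=DG(z)^*DG(z)$. Let $\mathcal V$ be the linear span of the forms $\tr(\M(z)\Th\Cb\Th^T)$ with $z\in\B^T\Xc$ and $\Cb$ symmetric, with norm $\|H\|=\max_{\|\Th\|=1}|H(\Th)|$. It contains the form \eqref{hessian} of every design on $\Xc$.

Let $O$ be the set of points of the open dyadic cubes of side $2^{-m}$ at which $f>0$. It is open, and dense in $\Xc$. Let $\mathcal W$ be the linear span of the products $\alpha(z)\beta(w)\in C_c^\infty(O)$ that are supported in one cube and satisfy $\int\beta\,dw=0$ and $\int w\beta\,dw=0$. For $h\in\mathcal W$, put
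\[
Q[h](\Th)=\int\|DG(z)\Th w\|^2h(z,w)\,dz\,dw,\qquad Q[h]\in\mathcal V .
\]
Suppose $h$ is added to a density and the sum is nonnegative. This does not change the masses of the cubes, the law of $\Z$, or $\E(\W\mid\Z)$. By \eqref{hessian}, it adds exactly $Q[h]$ to the quadratic term.

The map $h\mapsto Q[h]$ is onto $\mathcal V$. To see this, take $(z_0,w_0)\in O$ and a symmetric $\Cb$. Let $\beta=\frac12\sum_{i,j}C_{ij}\partial_i\partial_j\beta_0$, where $\beta_0$ is a smooth probability density supported close to $w_0$. Its moments of orders zero and one vanish, and $\int ww^T\beta\,dw=\Cb$. Let $\alpha$ approach the point mass at $z_0$. The range of the map is finite-dimensional, hence closed, so it contains $\tr(\M(z_0)\Th\Cb\Th^T)$. By continuity it contains all the generators of $\mathcal V$. Fix a linear right inverse $H\mapsto h_H$. As $f$ is bounded below on compact subsets of $O$,
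\begin{equation}\label{correction}
|h_H|\le C\|H\|\,f .
\end{equation}

Let $\eta>0$. Apply Theorem~\ref{thm:erasure}, with $d=k$, to the squared error losses of $G(\B^T\cdot)$ and of all the maps $\psi_\Th$ in \eqref{psi}, after a common rescaling. By \eqref{scaling}, we obtain a design $\nu_1\ge(1-\tau)\mu$, satisfying (A.1) and (A.2), for which $|\Delta_{\nu_1}-(1-\rho)\Delta_\mu|$ is at most $\eta$ everywhere, and at most $\eta\|\Th\|^2$ at $\Ub_\Th$ for $\|\Th\|\le1$. By Theorem~\ref{thm:necessary}, $\Delta_\mu(\Ub_\Th)$ is at least a positive multiple of $\|\Th\|^2$ near $\B$, and $\Delta_\mu$ is bounded away from zero elsewhere. Hence
\[
|\Delta_{\nu_1}-(1-\rho)\Delta_\mu|\le C\eta\,\Delta_\mu ,
\]
with $C$ independent of $\eta$. Letting $\Th\to0$ also shows that $H=(1-\rho(\B))Q_\mu-Q_{\nu_1}\in\mathcal V$ has norm at most $\eta$.

Let $\nu$ be obtained by adding $h_H$ to the density of $\nu_1$. By \eqref{correction}, $(1-C\eta)\nu_1\le\nu\le(1+C\eta)\nu_1$, again with $C$ independent of $\eta$. By Lemma~\ref{lem:basic}(a), the same inequalities hold between $\Delta_\nu$ and $\Delta_{\nu_1}$. Moreover, $Q_\nu=(1-\rho(\B))Q_\mu$, so $\Delta_\nu/\Delta_\mu$ tends to $1-\rho(\B)$ at $\B$. All assertions follow once $\eta$ is small enough.
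\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
We may assume $\delta<1$. Fix $m$ with $\sqrt p\,2^{-m}\le\delta$. Part (a) is Lemma~\ref{lem:relative} with $\rho=1-r$ and $\tau=\max\rho$.

For part (b) we remove about half of the remaining defect at each stage, as in Nash's construction of isometric embeddings \cite{Nash}. Let $c=\min(1-r)>0$, $c'=\min r>0$, and $r_j=r+2^{-j}(1-r)$. We construct designs $\mu_0=\mu,\mu_1,\dots$ with support $\Xc$, satisfying (A.1) and (A.2), such that $e_j=\Delta_{\mu_j}/\Delta_\mu$ extends continuously to $\B$ and
\begin{equation}\label{induction}
|e_j-r_j|\le c\,2^{-j-1}.
\end{equation}
This holds for $j=0$, since $e_0=r_0=1$. Suppose it holds for $j$. As $r_j-r_{j+1}=2^{-j-1}(1-r)$, we have $0\le e_j-r_{j+1}\le2^{-j}$. So $\rho_j=1-r_{j+1}/e_j$ is continuous, takes values in $[0,1)$, and is at most $2^{-j}/c'$. Apply Lemma~\ref{lem:relative} to $\mu_j$ and $\rho_j$ with
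\[
\tau_j=\max\{2^{-j-1},\max\rho_j\},\qquad\delta_j=c\,2^{-j-3},
\]
and call the result $\mu_{j+1}$. Then $e_{j+1}$ is continuous, and $|e_{j+1}-r_{j+1}|\le e_j\delta_j\le2\delta_j$. This is \eqref{induction} for $j+1$.

The numbers $\tau_j$ and $\delta_j$ are less than one and summable. From $\mu_{j+1}\ge(1-\delta_j)(1-\tau_j)\mu_j$ we get $\|\mu_{j+1}-\mu_j\|_1\le2(\tau_j+\delta_j)$. Hence $\mu_j$ converges in total variation to an absolutely continuous probability measure $\nu$ on $\Xc$. It dominates a positive multiple of $\mu$, so its support is $\Xc$. It agrees with $\mu$ on the dyadic cubes of side $2^{-m}$, so $W_\infty(\mu,\nu)\le\delta$. By Lemma~\ref{lem:basic}(a) and \eqref{induction}, $\Delta_\nu=\lim_je_j\Delta_\mu=r\Delta_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The infimum that defines $\Delta_\nu(\Ub)$ may be taken over bounded continuous maps $a$, since these are dense in $L^2(\Ub_\#\nu;\Hb)$. Thus $\nu\mapsto\Delta_\nu(\Ub)$ is an infimum of weakly continuous functionals on the probability measures on $\Xc$, and it is upper semicontinuous.

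(b) This is Lemma~\ref{lem:basic}(c).

(c) Let $\vartheta$ be the vector measure $(1,G(\B^Tx))\,d(\nu-\mu)(x)$ with values in $\R\oplus\Hb$, and let $\hat\vartheta$ be its Fourier transform. We have
\[
\Delta_\mu(\Ub)=\int\|G(\B^Tx)\|^2d\mu+\inf_a\int\Bigl(\|a(\Ub^Tx)\|^2-2\bigl\langle G(\B^Tx),a(\Ub^Tx)\bigr\rangle\Bigr)d\mu ,
\]
where $\|a\|$ may be bounded by $\sup_{\B^T\Xc}\|G\|$, and likewise for $\nu$. The map $G$ is Lipschitz on $\B^T\Xc$, and $\Xc$ is bounded. Therefore
\[
|\Delta_\nu(\Ub)-\Delta_\mu(\Ub)|\le C\delta+C\|\Ub_\#\vartheta\|_1\le C\delta+C\|\Ub_\#\vartheta\|_2,
\]
where the last norm is the $L^2$ norm of the density. Plancherel's theorem and polar coordinates give
\begin{equation}\label{kaufman}
\int\|\Ub_\#\vartheta\|_2^2\,d\sigma(\Ub)=C\int_{\R^p}\|\hat\vartheta(\xi)\|^2\,\|\xi\|^{k-p}\,d\xi .
\end{equation}
Let $N\ge1$. The coupling of $\mu$ and $\nu$ shows that $\|\hat\vartheta(\xi)\|\le C\delta(1+\|\xi\|)$. So the region $\|\xi\|\le N$ contributes at most $C\delta^2N^{k+2}$ to \eqref{kaufman}. For every $M\ge1$, inserting the weight $\exp(-\|\xi\|^2/2M^2)$ and using the bound on the mass of balls gives
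\[
\int_{\|\xi\|\le M}\|\hat\vartheta(\xi)\|^2d\xi\le CM^p\iint e^{-M^2\|x-x'\|^2/2}\,d(\mu+\nu)(x)\,d(\mu+\nu)(x')\le CM^{p-s}.
\]
Summing over dyadic shells and using $s>k$, we find that the region $\|\xi\|>N$ contributes at most $CN^{k-s}$. With $N=\delta^{-2/(s+2)}$, the integral \eqref{kaufman} is at most $C\delta^{2(s-k)/(s+2)}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
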